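# A Short Convergence Proof for Two Modified PRP Conjugate Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Duan, Liu, Wang, Cui and Sheng proved that their modified PRP algorithm, with the weak Wolfe-Powell line search, drives the gradient to zero when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a shorter, self-contained proof under the same assumptions and for all admissible parameters. It has two parts: 1) a nearest-point observation that controls the search direction; 2) one chain of inequalities that bounds the squared gradient norm by the decrease of the objective function. The Zoutendijk condition is not needed, and the trust region constant drops from $1+4u_1/u_2$ to $\sqrt{1+(u_1/u_2)^2}$, which is optimal when $u_1\le1$. We also supply the omitted convergence proof for their second algorithm, which treats solvable systems of monotone, Lipschitz continuous equations.

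## 1. Introduction

Consider the unconstrained optimization problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient method generates points $x_{k+1}=x_k+\alpha_kd_k$, where the direction $d_k$ combines the negative gradient with the previous direction through a scalar $\beta_k$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. The weak Wolfe-Powell (WWP) line search accepts $\alpha_k>0$ if

$$f_{k+1}\le f_k+\delta_1\alpha_kg_k^Td_k \tag{2}$$

and

$$g_{k+1}^Td_k\ge\delta_2g_k^Td_k, \tag{3}$$

where $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$.

The PRP method [1, 2] takes $\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. Powell [3] showed that it can fail on nonconvex functions. Gilbert and Nocedal [4] recovered convergence by keeping $\beta_k$ nonnegative and assuming sufficient descent. Yuan et al. [5] designed a variant with both properties built in. Their main result, Theorem 0.1 of [5], states that $\|g_k\|\to0$ if the initial level set is bounded and $g$ is Lipschitz continuous near it.

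Their proof uses three lemmas: a descent identity, the Zoutendijk condition [6], and a bound on $\|d_k\|$. It ends with a comparison of two series. We know of no other proof for this particular algorithm. For related methods the same route remains in use (see Theorem 3.2 of Mohammad et al. [7]), and Wu [8] establishes a lower bound on the step length in the analysis of a three-term PRP method.

We keep the two properties of the direction identified in [5] and simplify the proof in three places.

1. To bound the numerator of $\beta_k$, the proof in [5] drops an absolute value, applies the Cauchy-Schwarz inequality, inserts an intermediate vector and estimates the two resulting pieces. We recognize the length of an orthogonal projection in the numerator. This gives the bound in one line, with half the constant.
2. The proof in [5] computes $g_k^Td_k$ and, separately, estimates the three terms of $d_k$. We read both properties from one orthogonal decomposition.
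3. The Zoutendijk lemma and the comparison of series are replaced by one chain of inequalities at a fixed index. No summation, step length bound or argument by contradiction is used.

The first item concerns the step that general line search theorems leave to be verified, and we have not seen this argument elsewhere. The decomposition in the second item is known (see Section 2). The individual inequalities in the third are the classical ones of Wolfe [9] and Zoutendijk [6], and the saving there lies in their arrangement.

Section 2 states the algorithm, and Section 3 proves the main theorem. Section 4 shows by an example that the new constant is optimal when $u_1\le1$. Sections 5 and 6 treat the second algorithm of [5]. No proof below depends on a cited result.

## 2. The algorithm for unconstrained optimization

Wei et al. [10] rescaled $g_{k-1}$ in the PRP numerator. Zhang [11] added an absolute value, which gives the numerator

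$$T_k=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\,|g_k^Tg_{k-1}|. \tag{4}$$

Yuan and Wei [12] brought function values into the gradient difference by setting

$$y_{k-1}^m=y_{k-1}+\frac{\max\{2(f_{k-1}-f_k)+(g_k+g_{k-1})^Ts_{k-1},\,0\}}{\|s_{k-1}\|^2}\,s_{k-1}.$$

With parameters $u_1,u_2>0$, Yuan et al. [5] combine these quantities into

$$\beta_k=\frac{\min\{|g_k^Ty_{k-1}^m|,\;u_1T_k\}}{u_2\|d_{k-1}\|\|y_{k-1}\|+\|g_{k-1}\|^2}. \tag{5}$$

Their direction is $d_1=-g_1$ and, for $k\ge2$,

$$d_k=-g_k+\beta_kv_k,\qquad v_k=d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k. \tag{6}$$

Thus $v_k$ is the component of $d_{k-1}$ orthogonal to $g_k$. In [5] this form of direction is taken from Li and Qu [13]. The use of the orthogonal component appears earlier in Cheng [14]; see also Narushima et al. [15].

**Algorithm 2.1** (Yuan et al. [5])

**Step 0:** Choose $x_1\in\mathbb R^n$, $u_1,u_2>0$, $\varepsilon_1\ge0$, $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$. Put $k:=1$.

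**Step 1:** Stop if $\|g_k\|\le\varepsilon_1$.

**Step 2:** Take $d_k=-g_k$ if $k=1$, and otherwise form $d_k$ from Eqs (5) and (6).

**Step 3:** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies Eqs (2) and (3).

**Step 4:** Put $k:=k+1$ and return to Step 1.

Because of Step 1, the gradients $g_1,\dots,g_k$ are nonzero whenever $d_k$ is formed.

## 3. Global convergence analysis

The hypotheses are those of [5].

**Assumption 3.1**

1. The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$ is bounded.
2. There are a neighborhood $H$ of $\Omega$ and a constant $L>0$ with

$$\|g(x)-g(z)\|\le L\|x-z\|,\qquad x,z\in H. \tag{7}$$

The following lemma gives the sufficient descent and trust region properties together. It uses neither Assumption 3.1 nor the WWP conditions.

**Lemma 1** Let $N=\sqrt{1+(u_1/u_2)^2}$. The directions of Algorithm 2.1 satisfy

$$g_k^Td_k=-\|g_k\|^2,\qquad \|g_k\|\le\|d_k\|\le N\|g_k\|. \tag{8}$$

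**Proof** The case $k=1$ is immediate. For $k\ge2$, let $p$ be the orthogonal projection of $g_k$ onto the line spanned by $g_{k-1}$, so that $\|p\|=|g_k^Tg_{k-1}|/\|g_{k-1}\|$. Since $p$ is the point of that line nearest to $g_k$,

$$0\le T_k=\|g_k\|\big(\|g_k\|-\|p\|\big)\le\|g_k\|\|g_k-p\|\le\|g_k\|\|y_{k-1}\|. \tag{9}$$

Hence Eq (5) gives $0\le\beta_k\|d_{k-1}\|\le(u_1/u_2)\|g_k\|$. By Eq (6), $d_k$ is therefore $-g_k$ plus a vector that is orthogonal to $g_k$ and has length at most $(u_1/u_2)\|g_k\|$. Orthogonality and the Pythagorean theorem yield Eq (8). ∎

**Theorem 1** (Theorem 0.1 of [5]) Under Assumption 3.1, Algorithm 2.1 either stops after finitely many iterations or satisfies

$$\lim_{k\to\infty}\|g_k\|=0. \tag{10}$$

**Proof** Suppose that the algorithm does not stop. By Eqs (2) and (8), $\{f_k\}$ decreases. The iterates thus stay in the compact set $\Omega$, so $\{f_k\}$ converges. Using $g_k^Td_k=-\|g_k\|^2$ in the first and last steps, we have

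$$(1-\delta_2)\|g_k\|^2\overset{(3)}{\le}y_k^Td_k\overset{(7)}{\le}L\alpha_k\|d_k\|^2\overset{(8)}{\le}LN^2\alpha_k\|g_k\|^2\overset{(2)}{\le}\frac{LN^2}{\delta_1}(f_k-f_{k+1}). \tag{11}$$

The right-hand side tends to zero. ∎

The proof of the main theorem is now complete. The three remarks below are supplements to it.

**Remark 1** Step 3 can always be carried out, by the usual argument. Let $\varphi(t)=f(x_k+td_k)-f_k-\delta_1tg_k^Td_k$. Then $\varphi(0)=0$ and $\varphi'(0)<0$. Also, $\varphi(t)>0$ for all large $t$, because then $x_k+td_k\notin\Omega$. So $\varphi$ attains its minimum over $[0,\infty)$ at some $\alpha_k>0$. The inequality $\varphi(\alpha_k)<0$ gives Eq (2), and $\varphi'(\alpha_k)=0$ gives Eq (3). Moreover $s_k\ne0$ by Eq (8), so $y_k^m$ is defined.

**Remark 2** Eq (11) holds at every completed iteration. If $\varepsilon_1>0$, adding these inequalities shows that the number of completed iterations is at most

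$$\frac{LN^2\,(f_1-\min f)}{\delta_1(1-\delta_2)\,\varepsilon_1^2}.$$

**Remark 3** As is classical for Wolfe line searches [9, 16], uniform continuity can replace Lipschitz continuity. Hence Theorem 1 holds under part 1 of Assumption 3.1 alone. To see this, let $G=\max_\Omega\|g\|$ and $\eta>0$. Choose $r>0$ such that $\|g(x)-g(z)\|\le\eta$ whenever $x,z\in\Omega$ and $\|x-z\|\le r$. Then $\|y_k\|\le\eta+(2G/r)\|s_k\|$, and Eq (11) becomes

$$(1-\delta_2)\|g_k\|^2\le\eta NG+\frac{2GN^2}{r\delta_1}(f_k-f_{k+1}).$$

Let $k\to\infty$ and then $\eta\to0$.

## 4. A numerical example

Computational experiments are reported in [5]. Here we compute one iteration exactly, to show that for $u_1\le1$ no constant smaller than $N$ is valid for all objective functions. For $b>0$, take $\varepsilon_1=0$ and

$$f(x)=\tfrac12x^TAx,\qquad A=\begin{pmatrix}1&-b\\-b&2b^2\end{pmatrix},\qquad x_1=(2,\,1/b)^T.$$

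The matrix $A$ is positive definite, so Assumption 3.1 holds. We have $f_1=1$ and $g_1=(1,0)^T$. The step $\alpha_1=1$ gives $f_2=\frac12$ and $g_2=(0,b)^T$, and so it satisfies Eqs (2) and (3). Furthermore, $y_1^m=y_1=(-1,b)^T$, $g_2^Ty_1^m=T_2=b^2$ and $v_2=d_1$. For $u_1\le1$, it follows that

$$\frac{\|d_2\|^2}{\|g_2\|^2}=1+\left(\frac{u_1b}{u_2\sqrt{1+b^2}+1}\right)^2\longrightarrow N^2\qquad(b\to\infty).$$

The experiments in [5] use $u_1=1$ and $u_2=2$. For these values the constant proved there is $3$, while the optimal constant is $\sqrt5/2\approx1.118$.

## 5. The algorithm for nonlinear equations

The second problem studied in [5] is

$$q(x)=0,\qquad x\in\mathbb R^n, \tag{12}$$

where $q:\mathbb R^n\to\mathbb R^n$ is monotone, meaning that $(q(x)-q(z))^T(x-z)\ge0$ for all $x,z$. Write $q_k=q(x_k)$. The method joins the hyperplane projection of Solodov and Svaiter [17] to the line search of Li and Li [18], as Yuan and Zhang [19] had done for a three-term direction.

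The first direction is $d_1=-q_1$. For $k\ge2$, $d_k$ is given by Eq (6) with $g_k$ replaced by $q_k$ and $\beta_k$ replaced by

$$\beta_k^*=\frac{\min\left\{|q_k^T(q_k-q_{k-1})|,\;u_3\left(\|q_k\|^2-\frac{\|q_k\|}{\|q_{k-1}\|}|q_k^Tq_{k-1}|\right)\right\}}{u_4\|d_{k-1}\|\|q_k-q_{k-1}\|+\|q_{k-1}\|^2}. \tag{13}$$

The step length $\alpha_k$ is the first $t$ among $\gamma,\rho\gamma,\rho^2\gamma,\dots$ for which

$$-q(x_k+td_k)^Td_k\ge\sigma_3t\,\|q(x_k+td_k)\|\,\|d_k\|^2. \tag{14}$$

With $w_k=x_k+\alpha_kd_k$, the projection step is

$$x_{k+1}=x_k-\lambda_ke_k,\qquad e_k=\frac{q(w_k)}{\|q(w_k)\|},\qquad\lambda_k=e_k^T(x_k-w_k). \tag{15}$$

**Algorithm 5.1** (Yuan et al. [5], with zero tolerance also allowed)

**Step 1:** Choose $x_1\in\mathbb R^n$, $\varepsilon_4\ge0$, $\rho\in(0,1)$ and $\sigma_3,\gamma,u_3,u_4>0$. Put $k:=1$.

**Step 2:** Stop if $\|q_k\|\le\varepsilon_4$.

**Step 3:** Form $d_k$, $\alpha_k$ and $w_k$ as above.

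**Step 4:** If $\|q(w_k)\|\le\varepsilon_4$, stop with $x_{k+1}=w_k$. Otherwise obtain $x_{k+1}$ from Eq (15).

**Step 5:** Put $k:=k+1$ and return to Step 2.

## 6. Convergence analysis

Theorem 0.2 of [5] states that $\liminf_{k\to\infty}\|q_k\|=0$ under the assumption below. Its proof is omitted there, with a reference to [19]. For completeness we derive it from Lemma 1 and the standard argument for projection methods [17, 18]. Jin et al. [20] present that argument in a general framework, and we claim no novelty for it.

**Assumption 6.1**

1. The monotone map $q$ has a zero.
2. There is a constant $E>0$ with $\|q(x)-q(z)\|\le E\|x-z\|$ for all $x,z\in\mathbb R^n$.

**Lemma 2** Let $N_*=\sqrt{1+(u_3/u_4)^2}$. The directions of Algorithm 5.1 satisfy

$$q_k^Td_k=-\|q_k\|^2,\qquad\|q_k\|\le\|d_k\|\le N_*\|q_k\|. \tag{16}$$

**Proof** The proof of Lemma 1 does not use that the vectors $g_k$ are gradients. Of the first entry of the minimum in Eq (5), it uses only nonnegativity. So it applies with $q_k,u_3,u_4$ in place of $g_k,u_1,u_2$. ∎

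**Theorem 2** Under Assumption 6.1, every line search in Algorithm 5.1 ends after finitely many trials. If the algorithm does not stop, then $\lim_{k\to\infty}\|q_k\|=0$ and $\{x_k\}$ converges to a solution of Eq (12).

**Proof** Fix any zero $x^*$ of $q$ and put $r_k=\|x_k-x^*\|$. At each projection step, monotonicity gives $e_k^T(w_k-x^*)\ge0$. Together with Eqs (14) and (16), this yields

$$e_k^T(x_k-x^*)\ge\lambda_k\ge\sigma_3\alpha_k^2\|d_k\|^2\ge\sigma_3\alpha_k^2\|q_k\|^2.$$

Hence, by Eq (15),

$$r_k^2-r_{k+1}^2=2\lambda_ke_k^T(x_k-x^*)-\lambda_k^2\ge\lambda_k^2\ge\sigma_3^2\alpha_k^4\|q_k\|^4. \tag{17}$$

At the start of any iteration $k$, we therefore have $r_k\le r_1$ and $\|d_k\|\le N_*Er_1$. So every trial point $z=x_k+td_k$, where $0<t\le\gamma$, satisfies $\|q(z)\|\le B:=Er_1(1+\gamma N_*E)$. If $t$ violates Eq (14), then

$$\|q_k\|^2=(q(z)-q_k)^Td_k-q(z)^Td_k<(E+\sigma_3B)\,t\,\|d_k\|^2\le(E+\sigma_3B)N_*^2\,t\,\|q_k\|^2.$$

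Every rejected $t$ thus exceeds $\tau:=1/((E+\sigma_3B)N_*^2)$. Consequently the line search ends, and $\alpha_k\ge\min\{\gamma,\rho\tau\}$.

If the algorithm does not stop, the nonincreasing sequence $\{r_k\}$ converges, and Eq (17) gives $\|q_k\|\to0$. The bounded sequence $\{x_k\}$ has a cluster point, which is a zero of $q$ by continuity. Taking this zero as $x^*$, we see that $\{r_k\}$ is nonincreasing and has a subsequence tending to zero. Hence $x_k\to x^*$. ∎

## 7. Conclusion

(i) Under its original assumptions, the main theorem of [5] follows from the nearest-point estimate in Eq (9), the Pythagorean theorem and the chain in Eq (11). The same argument lowers the trust region constant to $\sqrt{1+(u_1/u_2)^2}$, which is optimal for $u_1\le1$.

(ii) The direction estimate carries over unchanged to the second algorithm of [5]. For a monotone, Lipschitz continuous map with a zero, the standard projection argument then shows that the algorithm either stops or converges to a solution.
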